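# Staying Localized with Range-Limited Links: A Square-Root Law for Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether active planning can keep a robot team localized forever when measurements exist only within a range $\rho$. The $N$ robots are single integrators with bounded speed and Gaussian motion noise of variance $\sigma^2$ per coordinate. There is a fixed, nonzero number of anchors, and a centralized planner sees every link. Let $q_N$ be the supremum of the orders $q$ for which some policy keeps the $q$-th moment of every localization error bounded in time. In the plane we prove that $q_N$ is finite for every $N$ and grows like $\sqrt N$, at every positive speed and noise level. The two bounds on the leading constant agree in the limits of high speed and of small noise, and with unconstrained speed $q_N\sim\rho\sqrt N/\sigma$. The policy behind the lower bound uses one anchor and only the presence or absence of links. The upper bound holds for any pairwise link measurement, even if all robots but one have perfect positioning. In three dimensions, under every policy, the network almost surely becomes empty forever.

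## I. Introduction

A robot needs links to localize itself, and it needs to be localized to find links. Zhang, Zhang, Siegwart and Chung [1] study this loop for range-limited sensors. They compute the probability of one future link and show in simulation that accurate probabilities improve planning. To pass from one link to a network, they assume that links are independent across pairs and times, and they leave the actual dependence as an open problem.

Behind this lies a more basic question. How well can *any* planner keep a team localized over an unbounded horizon, and how much does each additional robot help?

The **key observation** is that the plane is critical. During an outage of length $t$, a robot's uncertainty covers an area of order $\sigma^2t$. The area swept by its teammates' sensors is also linear in $t$. Outages therefore have polynomial tails, with an exponent set by the ratio of the two rates. The difficulty is that the teammates are uncertain too. When the noise is large, no robot can stay localized alone, so there is no reliable helper to start from.

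For the centralized model of Section III, the contributions are as follows.

1) **A limit on every planner (Theorem 1).** In the plane with $M$ anchors, a bounded $q$-th moment for even one robot requires $q\le\sigma^{-1}\sqrt{(N+M-1)\overline w/\pi}-2$. Here $\overline w$ is an explicit bound on the area that one pair of nodes sweeps per step.

2) **A cooperative policy (Theorem 3).** For fixed parameters and $N\to\infty$, link indicators suffice to reach $q=(1-o(1))\sigma^{-1}\sqrt{N\underline w/\pi}$ for all robots. Here $\underline w$ is the rate swept by two robots moving in opposite directions. This is the main result.

3) **Impossibility in space (Theorem 2).** In dimension three or more, no finite team does asymptotically better than dead reckoning.

Section VI deduces the team size needed for bounded mean-square error, up to a polylogarithmic factor, for speed at least $\sigma$ and $\rho\le\sigma/2$. It also shows that the independence assumption predicts the wrong dependence on $N$.

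## II. Related Work

**Belief Space Planning:** Future links are commonly predicted from the most likely state or treated as independent random variables [1]–[3]. Inwood et al. [4] compute probabilities of network states for Gaussian connectivity functions. These works do not give limits that hold for all policies over an unbounded horizon.

**Cooperative Localization:** Mourikis and Roumeliotis [5] show that, on a fixed connected measurement graph, one absolute reference keeps the covariance bounded. Sinopoli et al. [6] find a critical rate for independent measurement losses. In both, availability does not depend on the estimation error. Yuceel, Liberzon and Mitra [7] treat active localization of a single unstable system from coarse measurements, including recovery of a lost signal.

**Search and Detection:** Sweep rates and the allocation of search effort go back to Koopman [8]; see [9] for moving targets. Swept volumes of Brownian motion were studied by Spitzer [10], and detection by infinitely many uncontrolled Brownian nodes by Peres et al. [11]. Here the searchers are finitely many and must also localize one another.

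Our policy borrows three ideas: zooming from quantized control [12], [13], voting over disjoint paths from fault-tolerant communication [14], and drift conditions at random times [15].

## III. Preliminaries and Problem Formulation

### A. General Notations

We write $\|x\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, and $\mathbb D(x)$ for the closed ball of radius $\rho$ about $x$. The density of $\mathcal N(0,sI)$ is $g_s$. The *oscillation* of a path over a time window is the diameter of its range there.

### B. Configurations and Problem Formulation

The robots move in $\mathbb R^d$, from known initial positions, according to
$$p_i^{k+1}=p_i^k+u_i^k+\xi_i^k,\qquad \|u_i^k\|\le v,$$
where the $\xi_i^k\sim\mathcal N(0,\sigma^2I)$ are independent. The value $v=\infty$ means that controls are unconstrained. There are $M\ge1$ fixed anchors at known positions, one of them at the origin.

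A robot and another node are *linked* at time $k$ if their distance is at most $\rho$. The planner sees all link indicators. For each link it may also see a measurement, which can be any function of the two positions and of fresh independent noise. A *policy* is a causal, possibly randomized, rule for choosing controls and estimates $\hat p_i^k$.

Robot $i$ is *$q$-stable* if $\sup_k\mathbb E\|p_i^k-\hat p_i^k\|^q<\infty$. For $q=2$, this bounds the expected trace of its true posterior covariance.

**Problem:** Find the supremum $q_N$ of all $q>0$ for which some policy makes every robot $q$-stable. We set $q_N=0$ if there is none.

### C. Sweep Rates

Let $d=2$. A disc that moves a distance $r$ covers the new area
$$\phi(r)=\int_0^r\sqrt{(4\rho^2-s^2)_+}\,ds,$$
a concave nondecreasing function. Let $\mathbf e$ be a unit vector and $S_k$ a walk with $\mathcal N(0,\sigma^2I)$ steps. Define
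$$\overline w=\phi\big(2\sqrt{v^2+\sigma^2}\big),\qquad 
\underline w=\inf_{n\ge1}\frac1n\,\mathbb E\Big|\bigcup_{k=1}^n\mathbb D(2kv\mathbf e+\sqrt2S_k)\Big|,$$
where $\underline w$ is used only for finite $v$.

**Lemma 1.** *For $0<v<\infty$,*
$$\frac{\pi\rho^2}{1+4\rho/v+8\sigma^2/v^2}\le\underline w\le\overline w\le\pi\rho^2 .$$
*Moreover $\underline w/\overline w\to1$ as $v\to\infty$, and also as $\sigma\to0$, with the other parameters fixed.*

The proof is in Appendix A. In all later proofs we rescale lengths so that $\sigma=1$.

## IV. Limits on Every Planner

### A. Avoiding a Moving Set

Let $B$ be standard Brownian motion. Let $(A_k)$ be random measurable sets, independent of $B$, with $|A_k|\le K$. In the plane, call them *$W$-admissible* if
$$\mathbb E\Big|\bigcup_{k\in I}(A_k-B_k)\Big|\le Wn+K$$
for every block $I$ of $n$ consecutive integers.

The *ends* of a block $I=\{k_1,\dots,k_2\}$ are the times $k_1-\frac12$ and $k_2+\frac12$. For a realization of the sets, put
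$$\ell_I(x,y)=-\log\mathbb P\big(B_k\notin A_k\ \forall k\in I\ \big|\ B\text{ equals }x,y\text{ at the ends}\big),$$
$$\mathcal C(I)=\iint\ell_I(x,x+z)\,g_n(z)\,dx\,dz .$$

**Lemma 2.** *(a) In any dimension, $\int\ell_I(x,x+z)\,dx\le C_0n$ for all $z$, where $C_0=C_0(K,d)$.*

*(b) In the plane, for each $\varepsilon>0$ there is an $n$ such that $\mathbb E\,\mathcal C(I)\le(W+\varepsilon)n$ for all $W$-admissible sets and all blocks of length $n$.*

The proof is in Appendix B.

**Lemma 3.** *For $W>0$ and $\varepsilon>0$, there is $c=c(W,K,\varepsilon)>0$ such that all $W$-admissible sets satisfy*
$$\mathbb P(B_k\notin A_k,\ 1\le k\le t)\ge c\,t^{-\frac12\sqrt{W/\pi}-\varepsilon}\qquad(t\ge1).$$

*Proof.* Take $n$ from Lemma 2(b). By monotonicity we may assume that $n$ divides $t$. Split $\{1,\dots,t\}$ into blocks of length $n$. Given the values of $B$ at their ends, the bridges are independent. The probability therefore equals $\mathbb E\exp(-\sum_I\ell_I(B))$, with each $\ell_I$ evaluated at the ends of its block.

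Let $Y$ be independent and uniform on the disc of radius $R$ about the origin. Put $f(s)=Y\sqrt s$ for $s\ge\frac12$, and interpolate linearly to $f(0)=0$. The Cameron–Martin formula and Jensen's inequality bound the logarithm of the probability below by
$$-\frac12\mathbb E\int_0^{t+1/2}\|f'\|^2ds-\sum_I\mathbb E\,\ell_I(B+f).$$
The first term equals $-\frac{R^2}{16}\log t-O(1)$.

Consider a block whose first end is $s$. The joint density of the initial value $x$ of $B+f$ and its increment $z$ over the block is at most
$$\frac1{\pi R^2s}\ \sup_{\|z'\|\le Rn/\sqrt s}g_n(z-z').$$
The supremum exceeds $g_n(z)$ by a function whose integral is $O(s^{-1/2})$. Lemma 2 now gives
$$\mathbb E\,\ell_I(B+f)\le\frac{(W+\varepsilon)n+O(s^{-1/2})}{\pi R^2s}.$$
Summing over the blocks gives the exponent $R^2/16+(W+\varepsilon)/(\pi R^2)$. Choose $R^2=4\sqrt{W/\pi}$ and rename $\varepsilon$. ∎

### B. The Planar Bound

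Fix a robot $i$ and a time $s$, and let $\mathcal F_s$ be the full history up to $s$. The *muted system* uses the same noises and policy, but reports all links of robot $i$ after time $s$ as absent. It agrees with the true system until the first such link.

Write $B_k=\xi_i^s+\dots+\xi_i^{s+k-1}$. Given $\mathcal F_s$, the controls, the estimates and the other robots' positions in the muted system are independent of $B$. This remains true if the planner is told the exact positions of all other robots.

Hence robot $i$ has no link in $(s,s+t]$ exactly when $B_k\notin A_k$ for $1\le k\le t$. Here $A_k$ is a union of $N+M-1$ balls of radius $\rho$, and is independent of $B$ given $\mathcal F_s$.

**Theorem 1.** *Let $d=2$, $0<v\le\infty$ and $\overline\Lambda=(N+M-1)\overline w/\sigma^2$. For every $\varepsilon>0$ there is $c>0$ such that, for every policy, robot $i$, $s\ge0$ and $t\ge1$,*
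$$\mathbb P\big(\text{robot }i\text{ has no link in }(s,s+t]\ \big|\ \mathcal F_s\big)\ge c\,t^{-\frac12\sqrt{\overline\Lambda/\pi}-\varepsilon}.\tag{1}$$
*If the errors of robot $i$ are tight over time, then $\overline\Lambda\ge4\pi$. If robot $i$ is $q$-stable, then*
$$q\le\sqrt{\overline\Lambda/\pi}-2 .$$
*All of this holds even if the planner knows the exact positions of the other robots.*

*Proof.* Each disc of $A_k-B_k$ moves by a difference of controls plus a difference of fresh noises. Its step has second moment at most $4v^2+4$. By concavity of $\phi$, it covers an expected new area of at most $\overline w$ per step. So the sets are $\overline\Lambda$-admissible with $K=(N+M-1)\pi\rho^2$, and Lemma 3 gives (1).

Let $G(n)$ be the supremum, over windows of $n$ steps, of the probability that robot $i$ has no link in the window. Mute the robot halfway through a window of $2n$ steps. Its final error in the muted system is an $\mathcal N(0,nI)$ vector plus an independent term. Therefore, for every $\eta>0$,
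$$G(2n)\le\sup_k\mathbb P\big(\|p_i^k-\hat p_i^k\|>\eta\sqrt n\big)+\tfrac12\eta^2G(n).$$
Since $G$ is nonincreasing, tightness gives $G(n)\to0$. Under $q$-stability, take $\eta^2=2^{-q/2}$. Markov's inequality and iteration then give $G(n)\le Cn^{-q/2}$.

In either case $G(n_0)\le\frac12$ for some $n_0$. For large $n$, the expected number of link times in $(n,2n]$ is then at least $n/(4n_0)$. Decompose according to the last link before time $3n$ and apply (1):
$$G(n)\ge\sum_{n<s\le2n}\mathbb P(\text{link at }s,\text{ none in }(s,3n])\ge c'\,n^{1-\frac12\sqrt{\overline\Lambda/\pi}-\varepsilon}.$$
Compare this with $G(n)\le1$ and with $G(n)\le Cn^{-q/2}$, and let $\varepsilon\to0$. ∎

### C. Three or More Dimensions

**Theorem 2.** *Let $d\ge3$ and $0<v\le\infty$. Under every policy, almost surely only finitely many links ever occur. Every robot satisfies*
$$\liminf_{k\to\infty}k^{-1}\,\mathbb E\|p_i^k-\hat p_i^k\|^2\ge d\sigma^2,$$
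*which is the growth rate of dead reckoning.*

*Proof.* Use blocks of length one and Jensen's inequality, with no shift. By Lemma 2(a), the conditional probability that robot $i$ has no link after time $s$ is at least
$$\exp\Big(-C_0\sum_{k\ge1}\big(2\pi(k-\tfrac12)\big)^{-d/2}\Big)>0,$$
uniformly in $s$ and $\mathcal F_s$. By Lévy's zero–one law, the robot almost surely has finitely many links.

Anderson's inequality [16] says that translating a centered ball does not increase its centered Gaussian measure. Applied in the muted system, it gives
$$\mathbb P\big(\|p_i^k-\hat p_i^k\|\le r\sqrt k\big)\le\mathbb P(\text{a link after }s)+\mathbb P\big(\|B_{k-s}\|\le r\sqrt k\big).$$
Let $k\to\infty$, then $s\to\infty$, and apply Fatou's lemma to the tail integral. ∎

## V. A Cooperative Policy

Throughout this section $d=2$, $v<\infty$, $\sigma=1$ and $\Lambda=N\underline w$. Fix $\delta\in(0,\frac1{10}]$, and assume
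$$N\ge2,\qquad C(\delta)\log^{10}N\le\Lambda\le N^{3/2}.\tag{2}$$
We take $C(\delta)$ large, which forces both $N$ and $\Lambda$ to be large. Set
$$\gamma=(1-\delta)\sqrt{\Lambda/4\pi},\qquad\beta=(1-\delta)\gamma,\qquad\kappa=\lceil\beta\rceil,\qquad L=\lceil N^{8/\delta}\rceil,$$
$$m=4L^3,\qquad D=\lceil2\log_2(N+1)\rceil+1,\qquad\mu^2=20\log(4mNL),\qquad\lambda=6D\mu .$$
Then $\kappa\le N^{3/4}$ and $\lambda^2\le C_\delta\log^3N$.

The policy runs in *rounds*. Each round has a *level* $t\ge t_0$, which is the planner's guess of the largest squared error. The constant $t_0$ is chosen last. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$ with everything else fixed, uniformly in the history.

Within a round, most robots form a *core* that contracts around the anchor. A robot that falls out of the core searches for it. The core offers such a robot almost $N$ sensors to find.

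### A. Sweeps and Path Estimates

Let $\Gamma$ be a lawnmower path starting at the origin. It has $\lceil t^{0.14}\rceil$ parallel lanes, spaced $t^{0.31}$ apart. Each lane takes $\lceil t^{0.46}\rceil$ steps at full speed. The path stays within distance $o(\sqrt t)$ of the origin.

An *epoch* consists of $\lceil t^{0.55}\rceil$ steps of travel, followed by a *sweep* in which each robot runs a translate of $\Gamma$ or of $-\Gamma$. Its length is $T=(1+o(1))t^{0.6}$. The policy uses only links that occur during sweeps, and only the anchor at the origin.

Let $\Omega$ be the event that no robot's accumulated noise in the epoch ever exceeds $t^{0.305}$ in norm. Then $\mathbb P(\Omega)=1-o(1)$. For a pair of nodes, let $\Xi$ be the union of the discs of radius $\rho$ along their relative path during the sweep. Always $|\Xi|\le\pi\rho^2T$. Moreover,
$$\mathbb E[|\Xi|;\Omega]\ge\begin{cases}(1-o(1))\,\underline wT&\text{for two robots with opposite signs,}\\(\frac12-o(1))\,\underline wT&\text{for a robot and the anchor.}\end{cases}\tag{3}$$
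Indeed, on $\Omega$ different lanes sweep disjoint sets, and the definition of $\underline w$ applies to each lane. For the anchor, keep every second step, which gives drift $2v$ and variance $2$.

Let $\bar p_i$ be the estimate held at the start of the round plus the controls applied since. Put $x_i=p_i-\bar p_i$. The anchor is node $0$, with $\bar p_0=x_0=0$. A link between $i$ and $i'$ at time $k$ shows that $x_i^k-x_{i'}^k$ is within $\rho$ of $\bar p_{i'}^k-\bar p_i^k$.

Take a path from the anchor to robot $i$ made of $r$ links that occur, in any order, in a time window. Its *path estimate* is the sum of these known differences. By telescoping, at the end of the window,
$$\|x_i-\text{path estimate}\|\le r\rho+\sum_{i'\text{ on the path}}(\text{oscillation of }x_{i'}\text{ in the window}).\tag{4}$$

### B. The Algorithm

**Algorithm 1 (one round at level $t$).**

1. Every robot starts in the core, with correction $c_i=0$. Its *working error* is $e_i=x_i-c_i$.

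2. Run *stages* $j=0,\dots,m-1$. Stage $j$ has $\lceil s_j/T\rceil$ epochs, where $s_j=\max(2^{-j},L^{-2})\,t$. In each epoch, every robot independently draws an offset $Y_i$ and a sign. It steers $\bar p_i+c_i$ to $Y_i$ and then along $Y_i\pm\Gamma$.
   - A *core robot* draws $Y_i$ uniformly from the disc of radius $6\lambda\sqrt{s_j}$ about the origin. Its sign is minus with probability $1-\delta$.
   - A *searcher* has a clock $a$, which increases by $T$ after each epoch. Its sign is plus, and $Y_i$ has the density
   $$f_a(y)=\frac{\big(\gamma-\|y\|^2/(8a)\big)_+}{4\pi\gamma^2a}.$$

3. At the end of stage $j$, update as follows.
   - A core robot is *confirmed* if the links of this stage contain $2\kappa+1$ paths from the anchor to it, of length at most $D$, with pairwise disjoint interiors. A direct link may be listed repeatedly. Its correction becomes the coordinatewise median of their path estimates.
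   - An unconfirmed core robot keeps its correction and becomes a searcher for the rest of the round. It starts a search with clock $N^4s_j$.
   - If a searcher $i$ was linked to a core robot $i'$ at a time $k$ in this stage, it sets $c_i=c_{i'}+\bar p_{i'}^k-\bar p_i^k$, using the value of $c_{i'}$ at time $k$. It starts a new search with clock $N^4s_j$.

4. The round *succeeds* if the links of the last $2L$ stages connect every robot to the anchor. In that case, add to each $\bar p_i$ a path estimate from those links, and set the next level to $\max(t/2,t_0)$. Otherwise leave $\bar p_i$ unchanged, and set the next level to $L^{1+\delta}t$. In both cases discard the corrections.

The number of stages does not depend on $t$. By induction over stages, all offsets, corrections and values of $\bar p_i$ during sweeps are $O(\sqrt t)$, with a constant independent of how the round began. So the next round starts with $\bar p_i=O(\sqrt t)$, and the travel time suffices when $t_0$ is large. A round lasts at most $7Lt$ steps.

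### C. Stability Analysis

**Lemma 4 (the core).** *Suppose that $\max_i\|x_i\|\le\sqrt t$ at the start of a round. With probability at least $1-3L^{-\beta}-o(1)$, the following hold for every stage $j$.*

*(i) At least $N-\kappa$ robots are in the core.*

*(ii) Every core robot has $\|e_i\|\le6DN\sqrt{s_j}$ throughout the stage.*

*(iii) Every search started at the end of the stage starts with $\|e_i\|\le N^2\sqrt{s_j}$.*

The proof is in Appendix C.

**Lemma 5 (one round).** *Under the same hypothesis, the round fails with probability at most $L^{-(1-\delta)\beta}$.*

*Proof.* For a searcher with working error $e$ and clock $a$, define
$$h(e,a)=a^\beta\exp\big(\|e\|^2/(4a)\big).$$
Consider an epoch at whose start the bounds (i) and (ii) hold. Let $h'$ be the value of $h$ at its end, before any correction. We claim that
$$\mathbb E[h';\text{ no link with a core robot in the sweep}]\le h(e,a).\tag{5}$$

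Put $u=T/a=o(1)$ and $z=\|e\|^2/(8a)$. A Gaussian integral gives
$$\frac{\mathbb Eh'}{h(e,a)}=\frac{(1+u)^{\beta+1}}{1+u/2}\exp\Big(-\frac{uz}{1+u/2}\Big)\le\exp\Big(u\Big[\beta+\frac12-\frac z{1+u/2}\Big]\Big).\tag{6}$$
For $z\ge\beta+1$ and small $u$, this is at most one, which proves (5).

Suppose $z<\beta+1$. Fix a core robot, its offset and the noises, and suppose that its sign is minus. The searcher links with it when the searcher's offset falls in a set of area $|\Xi|$. On $\Omega$, this set lies within distance $\sqrt a$ of $-e$. This follows from (ii), since $a$ is at least $N^4$ times the current $s_j$. On that ball,
$$4\pi\gamma^2a\,f_a\ge\gamma-z-\sqrt{\beta+1}-1\ge\beta+1-z .$$

There are at least $(1-\delta)N$ core robots, and each has sign minus with probability $1-\delta$. Two given core robots both link with the searcher with probability $O(u^2)$, because their offsets are independent and have densities $O(1/t)$. Now use (3), Bonferroni's inequality and $4\pi\gamma^2=(1-\delta)^2N\underline w$. They give
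$$\mathbb P(\text{a link with the core},\ \Omega)\ge u\,(\beta+1-z-o(1)).$$
On $\Omega$ we have $h'=(1+o(1))h(e,a)$. Subtracting this contribution from (6) bounds the left side of (5) by $h(e,a)(1-u/2+o(u))$. This proves the claim.

Call a search started at the end of stage $j$ *overdue* if it runs for $Ls_j$ steps, up to an epoch boundary, without a link to the core. Kill the search when it links with the core, or when (i) or (ii) fails at the start of an epoch. By (5), $h$ is then a supermartingale.

Under (iii), its initial value is at most $e^{1/4}(N^4s_j)^\beta$, while an overdue search has $h\ge(Ls_j)^\beta$. There are at most $Nm$ pairs of a robot and a starting stage. So the probability that Lemma 4's conclusion fails or that some search is overdue is at most
$$3L^{-\beta}+o(1)+2Nm(N^4/L)^\beta\le L^{-(1-\delta)\beta}.$$
Here we used $N^4\le L^{\delta/2}$ and that $\beta$ is large.

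It remains to show that the round succeeds if no search is overdue. A robot that is in the core in the last stage was confirmed in the preceding stage. Any other robot is running a search that began at the end of some stage $j$, with
$$(m-2-j)\,t/L^2<Ls_j .$$
Since $s_j\le t$, this gives $j>3L^3-2$. Hence $s_j=t/L^2$, and then $j>m-L-2$. In stage $j$, the robot either belonged to the core or linked with a core robot. Every core robot of stage $j$ was connected to the anchor in stage $j-1$. All these links lie in the last $2L$ stages. ∎

**Theorem 3.** *Let $d=2$, $0<v<\infty$ and $\Lambda=N\underline w/\sigma^2$. For every $\eta\in(0,1)$ there is a constant $C(\eta)$ with the following property. If $N\ge2$ and $C(\eta)\log^{10}N\le\Lambda\le N^{3/2}$, then a randomized centralized policy, using one anchor and only link indicators, achieves*
$$\sup_k\ \mathbb E\max_i\|p_i^k\|^q<\infty\qquad\text{for }q=(1-\eta)\sqrt{\Lambda/\pi}.$$
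*In particular $q_N\ge(1-\eta)\sqrt{\Lambda/\pi}$.*

*Proof.* Take $\delta=\min(\eta/6,1/10)$ and repeat Algorithm 1, starting at level $t_0$ with exact estimates. At the start of a round, define
$$y=\frac{\max_i\|x_i\|}{\sqrt t},\qquad\Psi=t^\theta\big(1+L^{2\beta}y^b\big),\qquad\theta=(1-3\delta)\beta,\quad b=\frac{8\beta}\delta .$$
Primes denote values at the start of the next round, and expectations are conditional on the start of this one.

*Step 1: drift.* Let $\nu\sqrt{Lt}$ be the largest oscillation of any $x_i$ in the round. Let $\tilde\nu\sqrt{t/L}$ be the largest in its last $2L$ stages. Gaussian moments bound $\mathbb E\nu^b$ and $\mathbb E\tilde\nu^b$ by $N(C\sqrt b)^b$. Since $80\le b\le8N^{3/4}/\delta$ and $N$ is large,
$$\mathbb E(2\nu)^b,\ \ \mathbb E(2+2\tilde\nu)^b\ \le\ N^{b/2}\le L^{\beta/2}.$$

On success, (4) gives $y'\le2N(1+\tilde\nu)/\sqrt L$, whatever $y$ was. Hence
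$$L^{2\beta}\,\mathbb E[y'^b;\text{success}]\le L^{2\beta}\big(N^{3/2}/\sqrt L\big)^b\le1 .$$
Success therefore contributes at most $2(2^{-\theta}t^\theta+t_0^\theta)$ to $\mathbb E\Psi'$.

On failure, put $Z=L^{1+\delta}$. Then $y'\le(y+\nu\sqrt L)/\sqrt Z$, so
$$y'^b\le L^{-2\beta}y^b+L^{-4\beta}(2\nu)^b .$$
Since $Z^\theta\le L^\beta$,
$$\Psi'/t^\theta\le Z^\theta+L^\beta y^b+L^{-\beta}(2\nu)^b .$$
If $y\le1$, Lemma 5 gives $Z^\theta\,\mathbb P(\text{failure})\le L^{-\delta\beta}$. If $y>1$, then $Z^\theta\le L^\beta y^b$. Adding the contributions yields
$$\mathbb E\Psi'\le\tfrac14\Psi+2t_0^\theta.\tag{7}$$

*Step 2: from rounds to time steps.* Call a round *calm* if it starts with $\Psi\le8t_0^\theta$. The first round is calm. A *cycle* runs from the start of one calm round to the start of the next. Number its rounds $0,\dots,R-1$. By (7),
$$\mathbb E[\Psi_n;\,n<R]\le8t_0^\theta\,2^{-n}.$$

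Round $n$ lasts at most $7L\Psi_n^{1/\theta}$ steps. By Minkowski's inequality, the duration $\Delta$ of the cycle satisfies $\mathbb E\Delta^\theta\le C$.

Within a round, $\|p_i\|\le C\sqrt t\,(1+y+\nu)$. Since $2\theta\le b$, the largest value $H$ of any $\|p_i\|$ in the cycle satisfies $\mathbb EH^{2\theta}\le C$. Both constants are uniform over calm starting states.

For $q\le2\theta-4$, Hölder's inequality gives $\mathbb E[H^q\Delta^2]\le C$. Sum over the starting time $s$ of the cycle that contains time $k$:
$$\mathbb E\max_i\|p_i^k\|^q\le\sum_{s\le k}\frac{C}{(1+k-s)^2}\le2C .$$
Finally, $2\theta-4\ge(1-5\delta)\sqrt{\Lambda/\pi}-4\ge(1-\eta)\sqrt{\Lambda/\pi}$. The estimate $\hat p_i^k=0$ then makes every robot $q$-stable. ∎

## VI. Consequences for Planning

**Corollary 1 (square-root law).** *Let $d=2$ and fix $\rho,\sigma,v,M$. For finite $v$,*
$$\frac1\sigma\sqrt{\frac{\underline w}\pi}\le\liminf_{N\to\infty}\frac{q_N}{\sqrt N}\le\limsup_{N\to\infty}\frac{q_N}{\sqrt N}\le\frac1\sigma\sqrt{\frac{\overline w}\pi}.$$
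*For $v=\infty$, $q_N/\sqrt N\to\rho/\sigma$.*

*Proof.* The hypothesis of Theorem 3 holds for large $N$. Combine it with Theorem 1. For $v=\infty$, use policies of arbitrarily large finite speed and Lemma 1. ∎

Thus, with unconstrained speed, giving perfect positioning to all of a robot's teammates does not improve its critical moment to leading order.

**Corollary 2 (team size).** *Let $d=2$, $M=1$, $\sigma\le v<\infty$ and $\rho\le\sigma/2$. The least $N$ for which all robots can have bounded mean-square error satisfies*
$$16(\sigma/\rho)^2\le N\le C(\sigma/\rho)^2\log^{10}(\sigma/\rho),$$
*where $C$ is an absolute constant.*

*Proof.* Lemma 1 gives $\pi\rho^2/11\le\underline w\le\overline w\le\pi\rho^2$. Apply Theorem 1 with $q=2$ and Theorem 3 with $\eta=\frac12$. ∎

**The independence assumption.** Let $d=2$ and $M=1$. Start all robots at the anchor and apply zero controls. At time $k$, a robot misses the anchor with probability $e^{-\rho^2/(2\sigma^2k)}$. It misses a given teammate with probability $e^{-\rho^2/(4\sigma^2k)}$.

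Multiplying these exact marginals, as the assumption in [1] prescribes, gives an outage probability of order
$$t^{-(N+1)\rho^2/(4\sigma^2)}.$$
By (1), the true exponent is at most $\sqrt N\rho/(2\sigma)$ under every policy. Independence therefore predicts a linear benefit from teammates where only a square-root benefit is possible.

## VII. Conclusions and Future Works

For the centralized disc model, a large enough planar team can keep any prescribed moment of its errors bounded. No finite team can bound all moments, and the critical order grows like $\sqrt N$. In three dimensions no finite team stays localized.

Three gaps remain. At fixed finite speed and positive noise, the leading constant is only bracketed by $\underline w$ and $\overline w$. Corollary 2 has a polylogarithmic gap. The policy also assumes that every link is reported to one planner, and we do not treat range-limited reporting. Its constant $t_0$ is very large, so it establishes what is achievable and is not proposed as a practical planner.

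## Appendix A: Proof of Lemma 1

The expected swept area is subadditive in $n$, so the infimum defining $\underline w$ is a limit. Concavity of $\phi$ gives $\underline w\le\overline w\le\pi\rho^2$.

Let $P_k=\mathbb P(\|2kv\mathbf e+\sqrt2S_k\|\le2\rho)$. For $k>2\rho/v$, we have $P_k\le e^{-kv^2/(4\sigma^2)}$. Hence $\sum_{k\ge1}P_k\le2\rho/v+4\sigma^2/v^2$. Cauchy–Schwarz, applied to the number of discs covering a point, gives
$$\underline w\ge\frac{\pi\rho^2}{1+2\sum_{k\ge1}P_k}.$$
This proves the lower bound and the limit $v\to\infty$.

Counting each point at its last visit gives
$$\underline w\ge\int_{\mathbb D(0)}\mathbb P\big(x\notin\mathbb D(2kv\mathbf e+\sqrt2S_k)\ \forall k\ge1\big)\,dx .$$
As $\sigma\to0$, the integrand tends to one on $\mathbb D(0)\setminus\mathbb D(2v\mathbf e)$. This set has area $\phi(2v)$, which is also the limit of $\overline w$. ∎

## Appendix B: Proof of Lemma 2

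(a) For $I=\{k\}$, the conditional law of $B_k$ is $\mathcal N(x+z/2,I_d/4)$. Its probability $P(x)$ of lying in $A_k$ is at most some $p_K<1$, and $\int P\,dx\le K$. Thus $\int\ell_I\,dx\le K/(1-p_K)$.

For a longer block, Jensen's inequality bounds $\ell_I$ by the conditional expectation, given the ends, of the sum of the one-step costs. Integrate over the translations $x$.

(b) Fix a realization of the sets. Let $\mathfrak m$ be the law of Brownian motion started from Lebesgue measure. Then
$$\mathcal C(I)=\int\ell_I\,d\mathfrak m,\qquad\mathcal S(I):=\int(1-e^{-\ell_I})\,d\mathfrak m=\mathbb E_B\Big|\bigcup_{k\in I}(A_k-B_k)\Big| .$$

Split a block $I$ of length $3n$ into equal blocks $I_1,I_2,I_3$, with costs $\ell_1,\ell_2,\ell_3$. Put $U=\ell_1+\ell_2+\ell_3-\ell_I$. Given the ends of $I$, the mean of $e^{-U}$ is one. With $\Phi(x)=e^{-x}-1+x\ge0$, it follows that
$$\mathcal C(I_1)+\mathcal C(I_2)+\mathcal C(I_3)-\mathcal C(I)=\int\Phi(U)\,d\mathfrak m.\tag{8}$$

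Fix $\tau>0$. On $\{\ell_2\ge2\tau,\ \ell_I\le\tau\}$ we have $U\ge\ell_2/2\ge\tau$. By convexity, $\Phi(U)\ge\ell_2\,\Phi(\tau)/(2\tau)$ there.

Now condition on the values at the ends of $I_2$ and on the total increment $z$ over $I$. The starting point is then Gaussian with covariance $\frac n2I_2$. By (a), the starting points with $\ell_I>\tau$ form a set of area at most $3C_0n/\tau$. A centered disc has the largest Gaussian measure among sets of a given area. So $\ell_I\le\tau$ has conditional probability at least $e^{-3C_0/(\pi\tau)}$.

Therefore, for some $\eta\in(0,1)$ independent of $n$, the quantity (8) is at least
$$\eta\int\ell_2\,\mathbf 1_{\{\ell_2\ge2\tau\}}\,d\mathfrak m\ \ge\ \eta\big(\mathcal C(I_2)-(1+2\tau)\mathcal S(I_2)\big).$$
The last step uses $\ell\le(1+\ell)(1-e^{-\ell})$.

Let $\mathcal C_n$ be the supremum of $\mathbb E\,\mathcal C(I)$ over admissible sets and blocks of length $n$. It is finite by (a). We have shown that
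$$\mathcal C_{3n}\le(3-\eta)\,\mathcal C_n+\eta(1+2\tau)(Wn+K).$$
Hence $\limsup_j3^{-j}\mathcal C_{3^j}\le(1+2\tau)W$. Since $\tau$ is arbitrary, (b) follows. ∎

## Appendix C: Proof of Lemma 4

*Step 1: the noise.* The oscillation of $x_i$ in stage $j$ exceeds $r\sqrt{s_j}$ with probability at most $4e^{-r^2/20}$. Call a robot *noisy* if this happens with $r=\mu$ in some stage, and *quiet* otherwise. Robots are noisy independently, each with probability at most $1/(NL)$. Consider the following events.

- At most $\kappa$ robots are noisy. This fails with probability at most $L^{-\kappa}$.
- No oscillation in any stage $j$ exceeds $N\sqrt{s_j}$. This fails with probability at most $4mNe^{-N^2/20}\le L^{-\beta}$.
- For every stage $j$ and pair of nodes, the areas $|\Xi|$ sum to at least $\underline ws_j/3$ over the stage. Here the areas are computed with one fixed choice of opposite signs, or with the minus sign for a robot paired with the anchor. This fails with probability $o(1)$, by (3) and Chebyshev's inequality.

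Condition on a noise realization for the whole round in which all three events hold. The offsets and signs are still drawn afresh in each epoch.

*Step 2: errors.* By (4), each path estimate in step 3 of the algorithm has error at most $2DN\sqrt{s_j}$. The median therefore has error at most $3DN\sqrt{s_j}$. Since $s_{j+1}\ge s_j/2$, this gives (ii). Part (iii) follows, because a searcher's update adds at most $\rho+N\sqrt{s_j}$ to a core robot's error.

For a confirmed quiet robot, at most $\kappa$ of its $2\kappa+1$ paths contain a noisy robot. The other paths have error at most $2D\mu\sqrt{s_j}$, so the median has error at most $3D\mu\sqrt{s_j}$. Thus a quiet core robot has $\|e_i\|\le\lambda\sqrt{s_j}$ throughout every stage $j$, including stage $0$.

It remains to show that, except with probability $L^{-\beta}+o(1)$, every quiet robot is confirmed in every stage. This gives (i).

*Step 3: the link graph.* Condition on the past at the start of a stage in which all quiet robots are in the core, and write $s=s_j$. Consider the graph of links among the quiet robots and the anchor.

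In an epoch, a pair links if the difference of its offsets falls in a set of area $|\Xi|$. This set lies within distance $3\lambda\sqrt s$ of the origin. There, the difference of offsets has density at least $1/(144\pi\lambda^2s)$. The required signs occur with probability at least $\delta(1-\delta)$. Hence, for each pair, the link probabilities of the epochs sum to at least $\delta\underline w/(1600\lambda^2)$.

A given pair links in one epoch with probability $O(T/t)$. Two distinct pairs both link with probability $O((T/t)^2)$, since some robot belongs to exactly one of them. So the link indicators of one epoch are within total variation distance $O((T/t)^2)$ of independent indicators with the same marginals.

The stage has $O(t/T)$ independent epochs. Up to an event of probability $o(1)$, its graph therefore contains an Erdős–Rényi graph with edge probability
$$p=\min\Big(\frac12,\ \frac{\delta\underline w}{3200\lambda^2}\Big).$$
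By (2), $Np\ge C'\kappa\log^2N$, where $C'$ can be made as large as desired by increasing $C(\delta)$.

*Step 4: disjoint paths.* Consider an Erdős–Rényi graph on $n\in[N/2,N+1]$ vertices with this $p$, and the following two properties.

- Each set of $r\le n/3$ vertices has at least $r$ outside neighbors.
- Any two disjoint sets of more than $n/3$ vertices are joined by an edge.

One of them fails with probability at most
$$\sum_{r\ge1}\big(n^2e^{-np/3}\big)^r+\big(4e^{-np/9}\big)^n\le e^{-Np/20}.$$
When both hold, balls double in size until they exceed $n/3$ vertices, so the diameter is at most $D$.

Apply this after deleting each possible set of at most $2\kappa D$ robots. At least $N/2$ vertices always remain. All the resulting graphs have diameter at most $D$, except with probability $(N+1)^{2\kappa D}e^{-Np/20}$. For large $C'$, this is at most $L^{-\beta}/m$.

For any quiet robot, we can then choose $2\kappa+1$ paths greedily, deleting the interior of each path before choosing the next. So the robot is confirmed. A union bound over the $m$ stages completes the proof. ∎

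## References

[1] L. Zhang, Z. Zhang, R. Siegwart, and J. J. Chung, "Probabilistic network topology prediction for active planning: An adaptive algorithm and application," arXiv:2206.13132, 2022.

[2] R. Platt, R. Tedrake, L. Kaelbling, and T. Lozano-Pérez, "Belief space planning assuming maximum likelihood observations," *Robotics: Science and Systems*, 2010.

[3] V. Indelman, L. Carlone, and F. Dellaert, "Planning in the continuous domain: A generalized belief space approach for autonomous navigation in unknown environments," *Int. J. Robot. Res.*, vol. 34, 2015.

[4] A. S. Inwood, P. J. Smith, P. Dmochowski, C. P. Dettmann, J. P. Coon, and M. Matthaiou, "On the probability of network states with Gaussian connectivity functions," arXiv:2608.17622, 2026.

[5] A. I. Mourikis and S. I. Roumeliotis, "Performance analysis of multirobot cooperative localization," *IEEE Trans. Robot.*, vol. 22, 2006.

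[6] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[7] E. Yuceel, D. Liberzon, and S. Mitra, "Active localization of unstable systems with coarse information," arXiv:2602.06191, 2026.

[8] B. O. Koopman, *Search and Screening*. Pergamon, 1980.

[9] L. D. Stone, J. O. Royset, and A. R. Washburn, *Optimal Search for Moving Targets*. Springer, 2016.

[10] F. Spitzer, "Electrostatic capacity, heat flow, and Brownian motion," *Z. Wahrsch. Verw. Gebiete*, vol. 3, 1964.

[11] Y. Peres, A. Sinclair, P. Sousi, and A. Stauffer, "Mobile geometric graphs: Detection, coverage and percolation," *Probab. Theory Related Fields*, vol. 156, 2013.

[12] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

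[13] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[15] S. Yüksel and S. P. Meyn, "Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.
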